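# Metropolized independent sampling: a short eigen analysis through tail sets

Claude

*Autonomous unpublished manuscript*

Liu (1996) found all the eigenvalues and eigenvectors of *Metropolized independent sampling* on a finite state space with positive target and trial probabilities. This paper gives a shorter proof of that theorem. The states are sorted by importance ratio, and the probability of stepping into a tail of the sorted list is read off from the acceptance rule. Subtracting the normalized answers for two consecutive tails gives an eigenvalue together with its eigenvector. No auxiliary matrix is used, and tied ratios need no separate treatment. Liu's total variation bound follows, with a sign corrected. For a general state space with a positive, finite importance ratio, the same sets give short proofs of the known $n$-step transition formula and, when the target is non-atomic, of the known description of the spectrum.

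*Keywords:* Eigen analysis, importance ratio, independence sampler, total variation

## 1. Introduction

Few of the Markov chains used in Monte Carlo work can be diagonalized explicitly. One exception is the Metropolis–Hastings chain whose proposals ignore the current state (Hastings, 1970). Let $\pi$ be the target distribution, $p$ the trial distribution, and $w(x)=\pi(x)/p(x)$ the *importance ratio*. One transition runs as follows.

*Metropolized independent sampling.* From the current state $x$,

(a) draw a proposal $y$ from $p$;

(b) move to $y$ with probability $\min\{1,w(y)/w(x)\}$, and otherwise stay at $x$.

For a finite state space, Liu (1996, Theorem 2.1) showed that the non-trivial eigenvalues of this chain are rejection probabilities, and gave the eigenvectors. His proof subtracts a matrix of rank one from the transition matrix, solves the triangular eigenproblem that remains, and transfers the solution back. Gåsemyr (2006) supplied further details, and Choi and Huang (2020) applied the same technique to a related chain. For general state spaces, Smith and Tierney (1996) found the $n$-step transition probabilities, Gåsemyr (2006) and Atchadé and Perron (2007) determined the spectrum, and Wang (2022) obtained exact rates of convergence.

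Our proof uses the sets on which $w$ lies below a given level. These sets are familiar in the subject. Smith and Tierney (1996) and Wang (2022, Lemma 2) express the rejection probability through them, and ordering the states by $w$ underlies the monotone coupling of Corcoran and Tweedie (2002). The closest calculation we know is that of Brown (2026, proof of Theorem 3), who splits the transition from inside such a set to obtain a minorization. What we add is the observation that the normalized indicators of two consecutive sets satisfy the *same* inhomogeneous eigenvalue equation, so that their difference is an eigenvector.

Section 2.1 contains the whole proof of Liu's theorem. Sections 2.2 and 2.3, on which that proof does not depend, treat variation distance and infinite state spaces. Section 3 compares the proof with the earlier one, and Section 4 is a short discussion.

## 2. Eigen analysis through tail sets

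Until Section 2.3 the state space is $\{1,\ldots,m\}$. All $\pi_i$ and $p_i$ are positive, as is implicit in Liu (1996), and the states are numbered so that
$$w_1\ge w_2\ge\cdots\ge w_m .$$
Ties are allowed. The transition matrix $K$ has entries $K(i,j)=p_j\min\{1,w_j/w_i\}$ for $j\ne i$, and its rows sum to one. We write $K(i,A)=\sum_{j\in A}K(i,j)$ and $x^+=\max\{x,0\}$.

The $k$th *tail set* is $A_k=\{k,\ldots,m\}$, with masses $S_\pi(k)=\pi(A_k)$ and $S_p(k)=p(A_k)$. Put
$$\lambda_k=\sum_{i=k}^m\Big(p_i-\frac{\pi_i}{w_k}\Big),\qquad u_k=\frac{\mathbf 1_{A_k}}{\pi(A_k)},$$
where $\mathbf 1_A$ is the indicator of $A$, regarded as a column vector.

### 2.1. *Eigenvalues and eigenvectors by subtraction*

**Lemma 2.1** *Let $k<m$ and $g_k(i)=1/\max\{w_i,w_k\}$. Then both $u=u_k$ and $u=u_{k+1}$ satisfy*
$$Ku=\lambda_k u+g_k .$$

*Proof* Let $A$ be $A_k$ or $A_{k+1}$. In either case $w_i\le w_k$ on $A$ and $w_i\ge w_k$ off $A$. The term $i=k$ in $\lambda_k$ is zero, so in either case
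$$p(A)=\lambda_k+\pi(A)/w_k. \tag{1}$$

From a state in $A$, every proposal outside $A$ is accepted, so the chain stays in $A$ exactly when the proposal lies in $A$. From a state $i\notin A$, the chain moves to $j\in A$ with probability $p_jw_j/w_i=\pi_j/w_i$. Hence
$$K(i,A)=\begin{cases}\lambda_k+\pi(A)/w_k, & i\in A,\\[2pt] \pi(A)/w_i, & i\notin A.\end{cases}$$
Now divide by $\pi(A)$. □

**Theorem 2.1** (Liu, 1996) *The eigenvalues of $K$, counted with multiplicity, are $1>\lambda_1\ge\cdots\ge\lambda_{m-1}\ge0$, and $\lambda_k=\mathrm E_\pi\{1/w(X)-1/w_k\}^+$. A right eigenvector for $\lambda_k$ is*
$$v_k=(0,\ldots,0,\,S_\pi(k+1),\,-\pi_k,\ldots,-\pi_k)^{\mathrm T},$$
*with $k-1$ leading zeros. These vectors and the constant vector form a basis.*

*Proof* Subtracting the two equations of Lemma 2.1 gives
$$K(u_k-u_{k+1})=\lambda_k(u_k-u_{k+1}),$$
and
$$S_\pi(k)S_\pi(k+1)(u_k-u_{k+1})=S_\pi(k+1)\mathbf 1_{A_k}-S_\pi(k)\mathbf 1_{A_{k+1}}=v_k .$$
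The vector $u_1$ is constant, so $Ku_1=u_1$. The first non-zero entry of $u_k$ is the $k$th, so $u_1,\ldots,u_m$ form a basis. Therefore $u_1$ and the differences $u_k-u_{k+1}$ also form a basis, and the list of eigenvalues is complete.

Finally, $p_i-\pi_i/w_k=\pi_i(1/w_i-1/w_k)$ is non-negative for $i\ge k$ and non-positive for $i<k$. This gives the expectation formula, which shows that $\lambda_k$ is non-negative and non-increasing in $k$. Also $\lambda_1=1-1/w_1<1$. □

### 2.2. *Bounding the variation distance*

Let $\|q-\pi\|=\frac12\sum_i|q_i-\pi_i|$, and let $q^{(n)}$ be the distribution after $n$ steps from the starting distribution $q$. We follow the standard Cauchy–Schwarz argument used by Diaconis and Hanlon (1992) and Liu (1996). Put
$$d_k=u_k-u_{k+1},\qquad c_k=\frac1{S_\pi(k+1)}-\frac1{S_\pi(k)} .$$

In $L^2(\pi)$ we have $\langle u_j,u_k\rangle=1/S_\pi(\min\{j,k\})$. It follows that $u_1,d_1,\ldots,d_{m-1}$ are orthogonal and that $\langle d_k,d_k\rangle=c_k$. The function $q^{(n)}/\pi-1$ is orthogonal to $u_1$, and its inner product with $d_k$ is $\mathrm E_q(K^nd_k)=\lambda_k^n\,\mathrm E_q(d_k)$. The Cauchy–Schwarz inequality and Parseval's identity now give
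$$4\|q^{(n)}-\pi\|^2\le\sum_{i=1}^m\pi_i\Big(\frac{q_i^{(n)}}{\pi_i}-1\Big)^2=\sum_{k=1}^{m-1}\frac{\{\mathrm E_q(d_k)\}^2}{c_k}\lambda_k^{2n}. \tag{2}$$
Write $b_i=\sum_k d_k(i)^2\lambda_k^{2n}/c_k$ for this bound when the chain starts at state $i$.

**Theorem 2.2** *If the finite chain is started from the trial distribution $p$, then for $n\ge1$,*
$$4\|p^{(n)}-\pi\|^2\le\sum_{k=1}^{m-1}c_k\lambda_k^{2n+2}\le\sum_{i=1}^m p_ib_i=\sum_{k=1}^{m-1}\Big\{\frac{S_p(k+1)}{S_\pi(k+1)}-\frac{S_p(k)}{S_\pi(k)}+\frac1{w_k}\Big\}\lambda_k^{2n}.$$

*Proof* Divide (1) by $\pi(A)$ and subtract its two cases to obtain $\mathrm E_p(d_k)=-c_k\lambda_k$. The first inequality is then (2), and the second follows from $\{\mathrm E_p(d_k)\}^2\le\mathrm E_p(d_k^2)$. For the equality, note that $d_k(i)^2/c_k$ is $0$ for $i<k$, is $1/\pi_k-1/S_\pi(k)$ for $i=k$, and is $c_k$ for $i>k$. Its mean under $p$ is $1/w_k-p_k/S_\pi(k)+S_p(k+1)c_k$, which equals the expression in braces. □

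The bound $\sum_i p_ib_i$ is that of Liu (1996, Theorem 2.2). In the closed form printed there, the first two fractions in braces have the opposite signs. This is a misprint: for $\pi=(1/2,1/2)$ and $p=(1/8,7/8)$ the printed expression equals $-\frac12(3/4)^{2n}$, which is negative.

### 2.3. *Infinite state spaces*

#### 2.3.1. *The countable case*

Suppose that the states are $1,2,\ldots$, with positive masses and $w_1\ge w_2\ge\cdots$. With $A_k=\{k,k+1,\ldots\}$, the proof of Lemma 2.1 and the inner products above are unchanged. Thus $u_1,d_1,d_2,\ldots$ are orthogonal eigenvectors with eigenvalues $1,\lambda_1,\lambda_2,\ldots$. They are complete in $L^2(\pi)$. Indeed, a function $f$ orthogonal to all of them is orthogonal to every $u_k$, so $\sum_{i\ge k}\pi_if(i)=0$ for every $k$, and $f=0$.

#### 2.3.2. *The general case*

On a general measurable space there may be no non-constant eigenvectors, but the tail sets still make sense. Assume that $\pi(\mathrm dx)=w(x)p(\mathrm dx)$ with $0<w(x)<\infty$ for all $x$. For $t>0$ put $B_t=\{x:w(x)\le t\}$ and
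$$\lambda(t)=\mathrm E_\pi\Big\{\frac1{w(X)}-\frac1t\Big\}^+=\int_0^t\frac{\pi(B_s)}{s^2}\,\mathrm ds,$$
where the second equality is Fubini's theorem. Since $\mathrm E_\pi\{1/w(X)\}=1$, the function $\lambda$ is a continuous distribution function on $(0,\infty)$. The acceptance rule gives
$$K(x,\mathrm dy)=\lambda(w(x))\,\delta_x(\mathrm dy)+\frac{\pi(\mathrm dy)}{\max\{w(x),w(y)\}}. \tag{3}$$

Let $Q_t$ be the kernel that redraws a state of $B_t$ from $\pi(\cdot\mid B_t)$ and leaves every other state fixed. If $\pi(B_t)=0$, let $Q_t=I$. The conclusions below are known from the works cited in Section 1. The proof shows that $K$ is a mixture of nested averaging operators, and then treats the mixture as Bendikov *et al.* (2014) do on ultrametric spaces.

**Theorem 2.3** *If $0<w<\infty$, then for $n\ge1$,*
$$K^n=\int_0^\infty Q_t\,\mathrm d\{\lambda(t)^n\}. \tag{4}$$
*If also $\pi$ is non-atomic, the spectrum of $K$ on the mean-zero functions in $L^2(\pi)$ is the support of the distribution of $\lambda(w(X))$, where $X\sim\pi$.*

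*Proof* Integrate $Q_t(x,\mathrm dy)$ against $\mathrm d\lambda(t)=\pi(B_t)t^{-2}\mathrm dt$. The range $t<w(x)$ contributes the first term of (3). The range $t\ge w(x)$ contributes $\pi(\mathrm dy)\int_{\max\{w(x),w(y)\}}^\infty t^{-2}\mathrm dt$, which is the second term. This proves (4) for $n=1$.

For $s\le t$, the kernel $Q_s$ preserves $\pi$ and moves states only within $B_t$, so $Q_sQ_t=Q_tQ_s=Q_t$. Hence $K^n$ is the average of $Q_T$, where $T$ is the maximum of $n$ independent draws from $\lambda$. This is (4).

On mean-zero functions, $P_t=I-Q_t$ is the orthogonal projection onto the space $H_t$ of those that vanish off $B_t$. These spaces increase with $t$ and satisfy $\bigcap_{s>t}H_s=H_t$ and $\bigcap_{t>0}H_t=\{0\}$. Also $P_tf=\{f-\mathrm E_\pi(f\mid B_t)\}\mathbf 1_{B_t}\to f$ as $t\to\infty$. Thus $(P_t)$ is a resolution of the identity, and integration by parts gives
$$K=\int_0^\infty(I-P_t)\,\mathrm d\lambda(t)=\int_0^\infty\lambda(t)\,\mathrm dP_t .$$

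If $\pi$ is non-atomic, every set of positive mass carries a non-zero function with mean zero. So for $s<t$ we have $P_s=P_t$ exactly when $\pi(s<w\le t)=0$. Therefore $\mathrm dP_t$ and the distribution of $w(X)$ have the same support in $(0,\infty)$. Since $\lambda$ is continuous, the closure of the image of this support under $\lambda$ is both the spectrum of $K$ and the support of the distribution of $\lambda(w(X))$. □

Written out as a kernel, (4) is the formula of Smith and Tierney (1996):
$$K^n(x,\mathrm dy)=\lambda(w(x))^n\,\delta_x(\mathrm dy)+\pi(\mathrm dy)\int_{\max\{w(x),w(y)\}}^\infty\frac{n\lambda(t)^{n-1}}{t^2}\,\mathrm dt .$$

## 3. Comparing the tail set proof and the triangular proof

The simplest earlier proof of Theorem 2.1 that we know is Liu's. Gåsemyr (2006) presents his finite-state analysis as a completion of Liu's, and we have not examined its details. With $e=(1,\ldots,1)^{\mathrm T}$, Liu's proof has four steps.

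(a) Write out $K$, including its diagonal, and observe that $G=K-ep^{\mathrm T}$ is triangular.

(b) Argue that this change of rank one preserves all the eigenvalues but one.

(c) Infer the eigenvectors of $G$ from the first cases, and verify them row by row. For row $j<k$ this means expanding a sum over the columns $j,\ldots,k$ and cancelling it against the formula for $\lambda_j$.

(d) Compute the product of each of these vectors with $p^{\mathrm T}$, and solve for the multiple of $e$ that converts it into an eigenvector of $K$.

Section 2.1 replaces these steps by two one-step probabilities, $p(A)$ and $\pi(A)/w_i$, and a subtraction. There is no second eigenproblem and no perturbation argument. The calculation for $\lambda_k$ involves no other $\lambda_j$ and never divides by an eigenvalue, so repeated and zero eigenvalues are covered automatically.

One could also take $v_k$ as given and substitute it into $K$. That check has three cases, $i<k$, $i=k$ and $i>k$, and uses the diagonal entry $K(k,k)$. Lemma 2.1 evaluates no diagonal entry, because a rejection never carries the chain into or out of a set.

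## 4. Discussion

The proof also explains the form of the answer. The level $w_k$ separates $A_k$ from its complement, and it does the same for $A_{k+1}$. This is why the two tails obey one equation. The eigenvectors are differences of the conditional densities of $\pi$ on nested sets, that is, weighted Helmert contrasts (Lancaster, 1965). They therefore depend on the trial distribution only through the order in which it ranks the states. In particular, two finite samplers with the same target and the same ranking share an eigenbasis, and their transition matrices commute.
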